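# A Complete Calculus for a Decidable Fragment of Differential Dynamic Logic with Real Arithmetic, Differentials, and One Uninterpreted Differential Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform substitution turns the axioms of differential dynamic logic (dL) into ordinary formulas with uninterpreted symbols. This article determines all valid formulas of a fragment that contains differential weakening, cuts, effects and invariants, as well as Darboux and barrier certificate principles.

The fragment has one uninterpreted smooth differential equation of dimension at least two, program constants, loops and nested modalities. It has no quantifiers and no assignments to state variables. It has polynomial arithmetic over parameters and uninterpreted smooth functions of the state. For a separate family of smooth functions, it has sign conditions on values and first differentials.

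Finitely many axioms, together with real arithmetic, prove every valid formula of the fragment. Validity is decidable, and the weakest condition on the parameters that makes a formula valid is semialgebraic and computable. With a second differential equation, or with arithmetic on the differentiated functions, the valid formulas are not recursively enumerable.

## 1 Introduction

*Differential dynamic logic* (dL) [2] specifies and verifies hybrid systems. In Platzer's uniform substitution calculus [1], a reasoning principle for differential equations is a single formula about an uninterpreted equation $x'=f(x)$. The principle is sound when that formula is valid. Two questions about prover design thereby become mathematical problems. Can the soundness of a proposed axiom be decided? And when does a list of axioms imply all the others?

The completeness theorem of [1] leaves both questions open. It assumes an oracle logic into which differential equation modalities can provably be translated. Later work added axioms for uniqueness, continuity and real induction [3]. It also obtained completeness without an undecidable oracle for semialgebraic invariants [3, 4], open properties of compact initial value problems [5], and robust reachability [6]. Those results concern particular kinds of properties of concrete dynamics.

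This article answers both questions for the *observational fragment* of dL. The fragment is quantifier-free and has one uninterpreted differential equation in dimension at least two. Its discrete dynamics is uninterpreted too. The state is observed through predicates and through two separate families of smooth functions. One family may be used in arbitrary polynomial arithmetic. The other may be differentiated, but only its signs may be tested. Within the fragment, modalities, evolution domains and loops nest freely.

Every valid formula of the fragment follows from one finite list of axioms and real arithmetic. An algorithm decides validity and computes the weakest side condition on the parameters (Theorem 11). Allowing a second differential equation, or merging the two families, rules out every sound and complete effective calculus (Theorem 12). These results are incomparable with [3–6], because the fragment has no concrete dynamics.

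The proof builds on methods from two propositional logics.

- From propositional dynamic logic (PDL) [7] it takes the completeness argument of Kozen and Parikh [8], Pratt's elimination of types [9], and the scheduling of eventualities used for deterministic programs [10].
- Temporal logic over the reals is decidable [12] and finitely axiomatizable [13]. The finite descriptions of trajectories below follow Reynolds' mosaics [14], which rest on the order constructions of Läuchli and Leonard [15].

Neither logic has arithmetic or derivatives. Here, truth values may change on a Cantor set of times, yet they must come from smooth functions that satisfy polynomial constraints exactly. Sign reasoning about derivatives also goes back to qualitative simulation [16], for whose richer constraint language no sound and complete simulator exists [17].

Section 2 defines the fragment and Section 3 gives its axioms. Section 4 builds smooth models from finite descriptions. Section 5 extracts such a description from every consistent formula. Section 6 proves the negative results. The lemmas are proved in Appendix A.

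## 2 Observational Differential Dynamic Logic

This section singles out a fragment of the differential-form dL of [1]. The semantics is unchanged.

### 2.1 Syntax

Fix $n\ge2$, variables $x=(x_1,\dots,x_n)$ and a vector $f$ of $n$ function symbols. There are three further, disjoint kinds of function symbols:

- *parameters* $c$, of arity 0;
- *observables* $u$, applied to $x$;
- *certificates* $g$, applied to $x$.

The argument $x$ is usually omitted. A *polynomial* is a polynomial with rational coefficients in parameters and observables. Within a formula, each certificate has one fixed polynomial *cofactor* $k_g$, and
$$\dot g\;\equiv\;(g(x))'-k_g\cdot g(x).$$
For $k_g=0$ this is the differential of $g$.

Write $\{Q\}$ for the program $x'=f(x)\,\&\,Q$. Write $d$ for the differential assignment $x':=f(x)$, and $o$ for the formula $x'=f(x)$.

**Definition 1 (Observational formulas).** Let $\theta$ range over polynomials, $p$ over predicate symbols, $P$ over quantifier symbols of arity 0, and $a$ over program constants. Formulas and programs are given by
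$$\phi::=\theta>0\mid \pm g>0\mid\pm\dot g>0\mid o\mid p(x)\mid P\mid\neg\phi\mid\phi\wedge\phi\mid\langle\alpha\rangle\phi,$$
$$\alpha::=a\mid d\mid\{\phi\}\mid{?\phi}\mid\alpha\cup\alpha\mid\alpha;\alpha\mid\alpha^*.$$

Other comparisons, connectives and $[\alpha]$ are abbreviations. For a formula $Q$, write $\langle Q\rangle$ and $[Q]$ for the modalities of $\{Q\}$.

**Example 1.** The fragment expresses the vectorial axioms DW, DC and DE of [1], and DI for postconditions such as $g\ge0$. It also contains
$$g\ge0\wedge[Q](g=0\to\dot g>0)\to[Q]\,g\ge0,$$
$$[\top](u>0\vee v>0)\wedge\langle\top\rangle P\to\langle(\{u>0\}\cup\{v>0\})^*\rangle P,$$
$$u=-1\to[u^2+v^2=1\wedge v^2\le c]\,u\ne1.$$
The first is a strict barrier certificate principle, cf. [18]. It is valid, and becomes invalid with $\dot g\ge0$. The second is valid by the Heine–Borel theorem. The third is valid exactly for $c<1$.

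### 2.2 Dynamic Semantics

Function symbols denote smooth functions and predicate symbols denote arbitrary relations. Each $P$ denotes a set of states and each $a$ a relation on states. The value of $(g(x))'$ is $\nabla g(x)\cdot x'$. A formula is *valid for* a parameter value if it is true in all states of all interpretations with that value.

A run of $\{Q\}$ first has the effect of $d$ and then follows the unique maximal solution. So, in a state satisfying $o$, the formula $\langle Q\rangle P$ says that $P$ holds at some time $t\ge0$ of this solution and $Q$ holds throughout $[0,t]$.

## 3 Differential Equation Axioms

The calculus keeps the axioms $\langle\cdot\rangle$, $[?]$, $[\cup]$, $[;]$, $[{}^*]$, K, I, V of [1], its rules G and MP, and uniform substitution. It may use instances of propositional tautologies and of valid formulas of real arithmetic. Figure 1 lists the remaining axioms.

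$$
\begin{array}{ll}
\mathrm{d1}&\langle d\rangle P\leftrightarrow[d]P\\
\mathrm{d2}&[d]o\\
\mathrm{d3}&o\to(\langle d\rangle P\leftrightarrow P)\\
\mathrm{d4}&\langle Q\rangle P\leftrightarrow\langle d\rangle\langle Q\rangle P\\
\mathrm{DW}&[Q](Q\wedge o)\\ \hline
\mathrm{DX}&Q\wedge P\to\langle Q\rangle P\\
\mathrm{Tr}&\langle Q\rangle\langle Q\rangle P\to\langle Q\rangle P\\
\mathrm{Sp}&\langle Q\rangle P\to\langle R\rangle P\vee\langle Q\rangle(\neg R\wedge\langle Q\rangle P)\\
\mathrm{Un}&\langle Q\rangle P\wedge\langle R\rangle S\to\langle Q\wedge R\rangle\big((P\wedge\langle R\rangle S)\vee(S\wedge\langle Q\rangle P)\big)\\
\mathrm{FE}&Q\wedge\langle\top\rangle\neg Q\wedge\mathit{NoLast}\wedge[Q]\langle Q\rangle\,\eta\le0\\
&\qquad\to\langle Q\vee(\eta\le0\wedge R)\rangle\neg Q\;\vee\;\langle Q\vee(\eta\le0\wedge\neg R)\rangle\neg Q\\
\mathrm{LZ}&\theta=0\wedge\langle Q\rangle T\to\langle Q\rangle\big(K(Q\wedge\theta=0\wedge R)\vee K(Q\wedge\theta=0\wedge\neg R)\big)\\
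\mathrm{DI}_\ge&g\ge0\to[\dot g\ge0]\,g\ge0\\
\mathrm{DI}_>&g>0\to[\dot g\ge0]\,g>0\\
\mathrm{Up}&g=0\wedge\dot g>0\to\langle\dot g>0\rangle\,g>0\\
\mathrm{Min}&\langle g\ge0\rangle(g=0\wedge\dot g>0\wedge P)\to P
\end{array}
$$
$$\mathit{NoLast}\equiv[Q](\langle Q\rangle P\wedge\langle Q\rangle\neg P)\vee([Q]\,\theta>0\wedge[\theta>0]Q),$$
$$T\equiv\langle Q\wedge\theta\ne0\rangle P,\qquad K(S)\equiv S\wedge\langle S\vee T\rangle T.$$

*Figure 1: Axioms. Those below the line carry the additional assumption $o$. The last four are also adopted in mirror image, with $g$ and $\dot g$ negated.*

In Figure 1, $P,Q,R,S$ are quantifier symbols of arity 0, and the cofactor is a function symbol $k(x)$. The symbols $\theta,\eta$ are function symbols applied to all relevant variables. As in the uses of rule CQ in [1], any term may replace them. No axiom needs a fresh variable, so these substitutions never clash, even for formulas containing program constants.

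Axiom DX and the Darboux form of DI come from [3]. Axioms Tr, Sp and Un are closed-interval counterparts of Burgess' axioms for *until* [11]. Sp subsumes differential cuts, and Un expresses uniqueness of solutions, as in [3].

The *first exit* axiom FE and the *last zero* axiom LZ combine continuity of terms with completeness of time. They play the roles of the Prior axioms in [13] and of real induction in [3].

**Theorem 1 (Soundness).** *Every instance of an axiom in Figure 1 is valid. Hence every provable formula is valid.*

*Proof.* The axioms above the line restate Section 2.2. For the others, consider the maximal solution from a state satisfying $o$. DX uses duration zero, and Tr concatenates solutions. In Sp, either $R$ holds up to the witness time or it fails at some time on the way. In Un, stop at the earlier of the two witness times.

For FE, let $z$ be the infimum of the times at which $Q$ fails. Suppose $Q$ holds at $z$. Then failures of $Q$ accumulate at $z$ from the right. The first disjunct of *NoLast* would give $P\wedge\neg P$ at $z$. The second would give $\theta>0$, and hence $Q$, on an interval extending beyond $z$. So $Q$ fails at $z$, and $z>0$. Times with $\eta\le0$ accumulate at $z$ from the left, so $\eta\le0$ at $z$. The truth value of $R$ at $z$ selects a true disjunct of the conclusion.

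For LZ, let $t$ witness $\langle Q\rangle T$, and let $z$ be the last zero of $\theta$ in $[0,t]$. Then $z<t$, and $T$ holds on $(z,t]$. So one of the two formulas $K(\cdot)$ holds at $z$.

Finally, put $G(t)=g(t)\exp(-\int_0^tk)$ along the solution. Then $G$ and $G'$ have the signs of $g$ and $\dot g$. The mean-value theorem gives both DI axioms. Local existence and continuity of $G'$ give Up. In Min the witness time is zero, since otherwise $G$ would be negative just before it. The rest of the calculus is sound by [1]. ∎

An arithmetic formula $\Pi$ about the parameters is preserved by every program, by axiom V. It can therefore be assumed throughout a proof. For fixed $\Pi$, write $\vdash\psi$ if $\Pi\to\psi$ is provable, and $\vdash_o\psi$ for $\vdash o\to\psi$. Call $\psi$ *consistent* if $\nvdash\neg\psi$.

**Lemma 2 (Derived laws).** *If $\vdash_o\psi$ then $\vdash[Q]\psi$. Moreover:*

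- (a) $\vdash_o[Q]R\wedge\langle Q\rangle P\to\langle R\rangle P$.
- (b) $\vdash_o\langle Q\rangle P\to Q$.
- (c) *If $\vdash_oS\to P$, then $\vdash_o\langle Q\rangle S\to\langle\,\langle Q\rangle P\,\rangle S$.*

By (a) and DW, the domain of a diamond may be weakened. It may also be strengthened by any formula known to hold along the evolution.

## 4 Finite Descriptions of Flows

This section fixes an observational formula $\phi_0$ and gives a finite condition that guarantees a model of it.

### 4.1 Types

Let $\phi_0$ have $m$ observables. The first step replaces their arithmetic by a finite simplicial complex. Write $\sigma^\circ$ for the relative interior of a simplex $\sigma$.

**Lemma 3 (Cells).** *One can compute a finite partition of the parameter space into nonempty cells, defined by quantifier-free arithmetic formulas, and the following data for each cell $\Pi$.*

1. *A finite simplicial complex $\mathcal K$ with a vertex $\infty$, and a semialgebraic homeomorphism $(c,y)\mapsto(c,\tau_c(y))$ from $\Pi\times(|\mathcal K|\setminus\{\infty\})$ onto $\Pi\times\mathbb R^m$. Each polynomial of $\phi_0$ has constant sign on the image of each $\Pi\times\sigma^\circ$.*
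2. *For each vertex $v$, a positive Boolean combination $O_v$ of strict polynomial inequalities. For $c\in\Pi$ and $y\in\sigma^\circ$, it holds at $(c,\tau_c(y))$ iff $v$ is a vertex of $\sigma$.*

Fix a cell $\Pi$. The *quantities* are the polynomials of $\phi_0$ and of the $O_v$, the terms $g,\dot g$ for the certificates of $\phi_0$, and the negatives of all these. A *strict sign* is a formula $e>0$ for a quantity $e$. The formulas $g=0\wedge\pm\dot g>0$ are *crossings*.

The *basic instances* are $\mathrm{DI}_\ge$, $\mathrm{DI}_>$, Up and
$$\langle g\ge0\rangle(g=0\wedge\dot g>0)\to\dot g>0\tag{1}$$
for each certificate, together with their mirror images. They are provable under $o$. Let $\Psi$ consist of $\phi_0$, $\top$, $o$, the strict signs and the basic instances.

Each subformula $\langle\alpha\rangle\psi$ of $\Psi$, including those inside programs, gets a control graph whose nodes $q$ have labels $\chi_q$. The graph has a *final* node, labelled $\psi$, which is the exit of $\alpha$. Every occurrence of a subprogram $\beta$ with exit $r$ has its own entry $q$, labelled $\langle\beta\rangle\chi_r$. The edges are as follows.

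- If $\beta$ is $a$, $d$, $\{Q\}$ or a test, there is a $\beta$-edge from $q$ to $r$.
- For $\beta_1\cup\beta_2$, both parts have exit $r$, and $?\top$-edges lead from $q$ to their entries.
- For $\beta_1;\beta_2$, a $?\top$-edge leads from $q$ to the entry of $\beta_1$. The exit of $\beta_1$ is the entry of $\beta_2$, whose exit is $r$.
- For $\beta_1^*$, the body has exit $q$, and $?\top$-edges lead from $q$ to $r$ and to the entry of the body.

The paths from the entry of $\alpha$ to the final node spell the executions of $\alpha$. Every $\beta$-edge from $q$ to $r$ satisfies $\vdash\langle\beta\rangle\chi_r\to\chi_q$. A node is an *$a$-node*, a *$d$-node* or a *flow node with domain $Q$* according to its outgoing edge.

**Lemma 4 (Graph induction).** *Let formulas $J_q$ satisfy $\vdash J_q\to[\beta]J_r$ for every $\beta$-edge from $q$ to $r$. If $\vdash J_q\to\neg\chi_q$ holds for the final node, it holds for all nodes.*

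Let $\Phi$ consist of the subformulas of $\Psi$ and the node labels. A set $A\subseteq\Phi$ also stands for the conjunction of its members and of the negations of the other members of $\Phi$. A set of such sets stands for their disjunction.

**Definition 2 (Types).** A set $A\subseteq\Phi$ is a *type* if it satisfies the following conditions.

1. It contains $\top$, respects $\neg$ and $\wedge$, and never contains both $e>0$ and $-e>0$. Its signs of polynomials are realized at some point of $\Pi\times\mathbb R^m$.
2. For a $?\psi$-edge from $q$ to $r$: if $\psi,\chi_r\in A$ then $\chi_q\in A$.
3. If $o\in A$, then:
   - $A$ contains the basic instances;
   - for a $d$-edge from $q$ to $r$, $\chi_r\in A$ implies $\chi_q\in A$;
   - for a $\{Q\}$-edge from $q$ to $r$, $Q,\chi_r\in A$ implies $\chi_q\in A$, and $\chi_q\in A$ implies $Q\in A$.

Types containing $o$ are *flow types*.

Every consistent $A\subseteq\Phi$ is a type. Through the formulas $O_v$, each type $A$ determines a simplex $\sigma_A\ne\{\infty\}$.

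A *configuration* is a pair $(A,q)$ with $\chi_q\in A$. It is *done* if $q$ is final or an $a$-node. A *local step* leads from $(A,q)$ to a configuration $(A,r)$ along a test edge whose test lies in $A$. If $A$ is a flow type, it may also follow a $d$-edge or a $\{Q\}$-edge.

### 4.2 Connections

Let $\Gamma\subseteq\Phi$, thought of as the formulas that hold throughout an interval. A *$\Gamma$-node* is a flow node with label in $\Gamma$. For flow types $A,B$ define:

- $(A,\Gamma,B)$ is *coherent* if three conditions hold. First, $\Gamma\subseteq A\cap B$. Second, $\chi_q\in B$ implies $\chi_q\in A$ for every flow node $q$ with domain in $\Gamma$. Third, $A=B$ if $\Gamma$ contains a crossing.
- $A$ is *$\Gamma$-neutral* if all its strict signs lie in $\Gamma$.
- $A$ is *$\Gamma$-launching* if it is $\Gamma$-neutral and local steps lead from every configuration $(A,q)$ to a done configuration or a $\Gamma$-node.

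Coherence is transitive for fixed $\Gamma$, and it survives shrinking $\Gamma$.

**Definition 3 (Connections).** Let $\mathcal T$ be a set of types. The relations $\Rightarrow_\Gamma$ on its flow types are the least ones closed under the rules below. A *cycle* is a nonempty set $Y$ such that $D\Rightarrow_\Delta D'$ for all $D,D'\in Y$, where $\Delta=\bigcap Y$.

**C0.** $A\Rightarrow_\Gamma A$ if $\Gamma\subseteq A$. Each $\Rightarrow_\Gamma$ is transitive, and it contains $\Rightarrow_{\Gamma'}$ for $\Gamma'\supseteq\Gamma$.

**C1.** Let $A$ lie in a cycle $Y$, and put $\Delta=\bigcap Y$ and $\Gamma=\Delta\cap B$. Let $(A,\Gamma,B)$ be coherent and $B$ be $\Gamma$-neutral. Suppose every configuration $(A,q)$ reaches a done configuration or a $\Gamma$-node by local steps and by steps
$$(D,r)\to(D',r),\qquad r\text{ a flow node},\quad D'\in Y,\quad D\Rightarrow_{\Delta\cup\{\chi_r\}}D'.$$
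Then $A\Rightarrow_\Gamma B$.

**C2.** Let $B$ lie in a cycle $Y$, and put $\Gamma=A\cap\bigcap Y$. If $(A,\Gamma,B)$ is coherent and $A$ is $\Gamma$-launching, then $A\Rightarrow_\Gamma B$.

**C3.** Let $\Gamma=\bigcap X$, and let $(D,\Gamma,D')$ be coherent for all $D,D'\in X$. Suppose each $D\in X$ satisfies $M\Rightarrow_\Gamma D\Rightarrow_\Gamma L$ for some $\Gamma$-neutral $M\in X$ and some $\Gamma$-launching $L\in X$. Then $A\Rightarrow_\Gamma B$ for every $\Gamma$-launching $A\in X$ and every $\Gamma$-neutral $B\in X$.

Rules C1 and C2 describe oscillations that accumulate at the right and at the left end of an interval. Rule C3 describes changes that accumulate on a Cantor set.

A *companion* of a non-flow type $A$ is a flow type that agrees with $A$ on the formulas $p(x)$, on the signs of polynomials and of each $g$, and on the labels of $d$-nodes and flow nodes. Write $A\xrightarrow{a}B$ if $\chi_r\in B$ implies $\chi_q\in A$ for every $a$-edge from $q$ to $r$.

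**Definition 4 (Viability).** $\mathcal T$ is *viable* if each of its non-flow types has a companion in $\mathcal T$, and each configuration over $\mathcal T$ reaches a final node by these steps between configurations over $\mathcal T$:

- local steps;
- $(A,q)\to(B,q)$, for a flow node $q$ with $A\Rightarrow_{\{\chi_q\}}B$;
- $(A,q)\to(B,q)$, for a $d$-node or flow node $q$ and a companion $B$ of $A$;
- *jumps* $(A,q)\to(B,r)$ along an $a$-edge, with $A\xrightarrow{a}B$.

### 4.3 Realization Lemmas

A *line* is a map $\lambda$ from a real interval to the flow types of $\mathcal T$ with two properties:

**L1.** $(\lambda(s),\bigcap_{s\le r\le t}\lambda(r),\lambda(t))$ is coherent for all $s\le t$.

**L2.** Each strict sign holds on a relatively open set of times.

A *run* on a line moves through pairs $(t,q)$ with $\chi_q\in\lambda(t)$. It takes local steps at a fixed time. At a flow node $q$ it may also *drift* forward in time while $\chi_q$ holds. A *segment* is a line on a nondegenerate compact interval that satisfies:

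**L3.** From every pair, some run gets done or reaches the right endpoint.

**Lemma 5 (Segments).** *If $A\Rightarrow_\Gamma B$, there is a segment from $A$ to $B$ all of whose types contain $\Gamma$.*

The next two lemmas produce smooth observables and certificates along a line. Neither assumes that the changes are isolated.

**Lemma 6 (Smooth paths).** *Assign to each $t\ge0$ a simplex $\sigma(t)\ne\{\infty\}$ of $\mathcal K$, so that each vertex belongs to $\sigma(t)$ on an open subset of $[0,\infty)$. Then for every $c\in\Pi$ there is a smooth $w:\mathbb R\to\mathbb R^m$ with $w(t)\in\tau_c(\sigma(t)^\circ)$ for all $t\ge0$.*

**Lemma 7 (Smooth signs).** *Let $\mu,\rho:[0,\infty)\to\{-1,0,1\}$ take each nonzero value on an open set. Assume:*

1. *If $s<t$ and $\mu(s)<\mu(t)$, then $\rho=1$ somewhere in $[s,t]$. If $s<t$ and $\mu(s)>\mu(t)$, then $\rho=-1$ somewhere in $[s,t]$.*
2. *The set where $\mu=0$ and $\rho\ne0$ contains no nondegenerate interval.*

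*Then some smooth $G:\mathbb R\to\mathbb R$ has $\operatorname{sgn}G=\mu$ and $\operatorname{sgn}G'=\rho$ on $[0,\infty)$.*

**Lemma 8 (Models).** *If $\phi_0$ belongs to a type of a viable set, then $\phi_0$ is satisfiable for every parameter value in $\Pi$.*

## 5 Completeness

For a set $X$ of consistent flow types and $A,B\in X$, write $A\to_XB$ if $A\wedge\langle X\rangle B$ is consistent. The central lemma says that the four connection rules account for every transition that the axioms cannot refute.

**Lemma 9 (Connection).** *Let $\mathcal T$ be the set of consistent types. If $A\to_XB$, then $A\Rightarrow_{\bigcap X}B$.*

**Lemma 10 (Viability).** *The set of consistent types is viable.*

**Theorem 11 (Completeness and decidability).** *Let $n\ge2$ and let $\phi$ be an observational formula.*

1. *$\phi$ is valid iff it is provable in the calculus of Section 3.*
2. *One can compute a quantifier-free arithmetic formula $W$ that holds for exactly those parameter values for which $\phi$ is valid. The formula $W\to\phi$ is provable. In particular, validity is decidable.*
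3. *For observational formulas without parameters and observables, validity is EXPTIME-complete.*

*Proof.* Put $\phi_0\equiv\neg\phi$. For each cell $\Pi$, the following are equivalent:

- (i) $\Pi\to\phi$ is not provable;
- (ii) $\phi_0$ belongs to a type of a viable set;
- (iii) $\phi_0$ is satisfiable for every parameter value in $\Pi$.

Lemma 10 leads from (i) to (ii), Lemma 8 from (ii) to (iii), and Theorem 1 from (iii) to (i).

Let $W$ be the disjunction of the cells for which these statements fail. Then $W\to\phi$ is provable, and $\phi$ is valid for no parameter value outside $W$. If $\phi$ is valid, $W$ is a valid formula of real arithmetic, so $\phi$ is provable.

It remains to decide (ii). The requirements that Definition 4 places on a type are monotone in $\mathcal T$. So the greatest viable set is obtained by starting with all types and repeatedly deleting those that violate a requirement.

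Each round computes the connections as a least fixed point on at most $2^{3|\Phi|}$ triples. No search through sets of types is needed:

- In C1 and C2, try each $\Delta$. Take for $Y$ the whole class of types mutually $\Rightarrow_\Delta$-connected with the given type, and check $\bigcap Y=\Delta$.
- In C3, try each $\Gamma$ and each class of mutually $\Gamma$-coherent types. Take for $X$ all members that lie between a neutral and a launching member under $\Rightarrow_\Gamma$, and check $\bigcap X=\Gamma$.

These largest candidates satisfy the premises whenever any candidate does. Given the types, the algorithm therefore takes time $2^{O(|\Phi|)}$.

Without parameters and observables, no triangulation is needed and $|\Phi|$ is linear in the size of $\phi$. This gives the upper bound in part 3. The lower bound is that of PDL [7], since every dL interpretation is a Kripke model and every finite Kripke model embeds into one. ∎

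## 6 Limits of Completeness

This section shows that two restrictions of Definition 1 cannot simply be dropped. The first reduction uses tilings, as is customary for products of linear modal logics [24], but it does not assume that the flows commute. The second uses counter machines.

**Theorem 12 (Incompleteness of extensions).** *Let $n\ge2$.*

1. *With two uninterpreted differential equations for $x$, validity is $\Pi^1_1$-hard. This holds already without loops, program constants or certificates.*
2. *With one differential equation, but with three certificates allowed in linear equations, validity is $\Pi^0_1$-hard.*

*In neither case are the valid formulas recursively enumerable.*

*Proof.* (1) It is $\Sigma^1_1$-hard to decide whether a finite tile set tiles $\mathbb N^2$ with a given tile $z_0$ occurring infinitely often in the bottom row [23]. Use atoms $C_i,R_j,T_{z,i,j}$ of the form $u>0$, each with its own observable. Here $z$ is a tile, and the indices $i,j$ of atoms are read modulo 3. Subscripts on modalities select the differential equation.

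Take the conjunction of $C_0$ with the following formulas. Under $[\top]_1$, require:

- $R_0$, and that at least one but not all of $C_0,C_1,C_2$ hold;
- $C_i\to\langle C_i\rangle_1C_{i+1}$ and $C_{i+1}\to[C_i]_1C_{i+1}$ and $C_i\to[\top]_2C_i$;
- $\langle\top\rangle_1\bigvee_i(T_{z_0,i,0}\wedge\neg C_{i+1}\wedge\neg C_{i+2})$.

Under $[\top]_1[\top]_2$, require:

- $R_j\to\langle R_j\rangle_2R_{j+1}$ and $R_{j+1}\to[R_j]_2R_{j+1}$;
- that $C_i\wedge R_j$ implies exactly one $T_{z,i,j}$;
- $\neg(T_{z,i,j}\wedge T_{z',i+1,j})$ for horizontally mismatched tiles, and $\neg(T_{z,i,j}\wedge T_{z',i,j+1})$ for vertically mismatched ones.

A recurring tiling gives a model at the origin. Use the first two coordinate fields. Let column $i$ be the strip $|x_1-i|<2/3$, let row $j$ be $|x_2-j|<2/3$, and place the tiles on their intersections. Every open set is the positivity set of a smooth function.

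Conversely, take a model. Along the first solution, let $J_0$ be the component of $C_0$ containing time 0. Inductively, $C_{i+1}$ holds in $J_i$ exactly on a nonempty final part. That part lies in a unique component $J_{i+1}$ of $C_{i+1}$. In the same way, define components $I_j(s)$ of $R_j$ along the second solution, started at time $s$ of the first.

For $s\in J_i$, the open sets $T_{z,i,j}$ partition the interval $I_j(s)$, so they select one tile. Membership of a time in $I_j(s)$ is witnessed by a finite chain of compact intervals inside $R_0,\dots,R_j$. By continuous dependence on initial values, the chain persists for nearby $s$. Hence the tile is locally constant in $s$, and so is constant on $J_i$. Call it $z(i,j)$. Consecutive components overlap, so these tiles match.

Choose nondecreasing times $s_i\in J_i\cap J_{i+1}$. If they converged within the domain of the solution, the limit would lie in one of the open sets $C_0,C_1,C_2$, and some $s_i$ would lie in all three. So the $s_i$ are cofinal in the domain. Since $[s_{i-1},s_i]\subseteq J_i$, the third requirement under $[\top]_1$ gives $z(i,0)=z_0$ for infinitely many $i$.

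(2) Use certificates $g_1,g_2,g_3$ with cofactor 0. For $i=1,2$, the program
$$\{\dot g_1=0\wedge\dot g_2=0\};\ ?g_3=g_i\pm1;\ \{\dot g_3=0\wedge\dot g_{3-i}=0\};\ ?g_i=g_3$$
changes $g_i$ by $\pm1$ and preserves $g_{3-i}$. Using these programs and zero tests, turn a regular expression for the halting control paths of a two-counter machine into a program $\alpha$.

Each run of $\alpha$ from $g_1=g_2=0$ yields a halting computation. Conversely, a halting computation is realized by $f=(1,0,\dots,0)$ and smooth functions of $x_1$ that interpolate its finitely many values and are constant where required. So $g_1=0\wedge g_2=0\to[\alpha]\bot$ is valid iff the machine does not halt. ∎

## 7 Conclusions

For observational formulas about one uninterpreted differential equation in dimension at least two, no further axioms remain to be found. Every valid formula follows from Figure 1, the discrete axioms and real arithmetic. A proposed axiom of this form can be checked by an algorithm, which also returns its weakest side condition on the parameters. Uniform substitution then transfers it to concrete hybrid systems.

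The theorem does not cover the ghost and solution axioms of [1], reversed time, comparisons with stored states, or higher differentials. Theorem 12 rules out a complete effective calculus for two of the nearest extensions. The case of a single certificate occurring inside arithmetic remains open.

## A Proofs

Three published results from real geometry are needed.

**Triangulation and triviality** [19, Theorems 9.2.1 and 9.3.2]. Over a real closed field, a closed bounded semialgebraic set has a semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices. A continuous semialgebraic map is semialgebraically trivial over each member of some finite semialgebraic partition of its target. The trivializations can be chosen compatible with finitely many semialgebraic subsets of the domain.

**Finiteness theorem** [20, §2.4]. An open semialgebraic set defined over $\mathbb Q$ is a finite union of finite intersections of sets $\{\theta>0\}$, where each $\theta$ has rational coefficients.

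**Yomdin–Gromov lemma** [21, 22], applied to graphs of curves. Fix $r\in\mathbb N$ and a semialgebraic family of continuous maps $\gamma:[0,1]\to[-1,1]^m$. There is an $N$ such that each $\gamma$ admits at most $N$ continuous semialgebraic maps $\psi_i:[0,1]\to[0,1]$ with the following properties. Their images cover $[0,1]$, and each $\gamma\circ\psi_i$ is analytic on $(0,1)$ with derivatives up to order $r$ bounded by 1.

### Proof of Lemma 2

The first claim follows from G, K, V and DW. Part (a) is immediate from Sp.

For (b), assume $\neg Q$. Then DX gives $\langle\neg Q\rangle\top$. Together with $\langle Q\rangle P$, Un gives a diamond with domain $Q\wedge\neg Q$, contrary to DW.

For (c), apply Sp to $\langle Q\rangle S$ with $R\equiv\langle Q\rangle P$. The second disjunct is refutable. ∎

### Proof of Lemma 3

Work over the real algebraic numbers. Trivialize the projection $(c,u)\mapsto c$ compatibly with the sign sets of the polynomials. For each cell, triangulate the one-point compactification of one fibre compatibly with these sets and with $\{\infty\}$. This gives part 1, which transfers to $\mathbb R$. All data are definable over $\mathbb Q$, since every real algebraic number is.

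For a vertex $v$, the set that $O_v$ must define is the image of an open star, so it is relatively open in $\Pi\times\mathbb R^m$. It is therefore the trace of an open set defined over $\mathbb Q$, namely the complement of the closure of its relative complement. The finiteness theorem gives $O_v$.

Correctness of a candidate for all these data is a sentence of real arithmetic. So exhaustive search finds them. ∎

### Proof of Lemma 4

Let $\beta$ be a subprogram with entry $q$ and exit $r$. Induction on $\beta$ gives $\vdash J_q\to[\beta]J_r$, using I and G for loops. Since $\chi_q\equiv\langle\beta\rangle\chi_r$, the claim follows by induction on the length of the label. ∎

### Proof of Lemma 5

Use induction on the derivation of the connection.

**C0.** Constant maps are segments. Segments with a common end type can be concatenated: L1 follows from transitivity and shrinking of coherence, and L2 and L3 are immediate.

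**C1.** For each configuration $(A,q)$, the premise gives a segment from $A$ on which a run starting at $q$ gets done or reaches a $\Gamma$-node. Since $Y$ is a cycle, this segment can be continued back to $A$. All its types contain $\Delta$.

These segments combine into one that serves every $q$. Treat the starting nodes one after another. By L3, the run for the next starting node either gets done in the part already built or reaches its right endpoint. In the second case, append the segment for the node it has reached.

Finally append a tour from $A$ through all of $Y$ and back. The types of the resulting segment have intersection exactly $\Delta$. Place infinitely many consecutive copies of it on $[0,1)$, and put $B$ at 1.

For $s<1$, the intersection over $[s,1]$ is $\Gamma$. Both $(\lambda(s),\Gamma,A)$ and $(A,\Gamma,B)$ are coherent, which gives L1. The strict signs of $B$ hold everywhere, which gives L2. From any earlier time, some run gets done or reaches a $\Gamma$-node by the end of the next copy. From a $\Gamma$-node it can drift to 1. This gives L3.

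**C2.** Put a tour from $B$ through $Y$ and back on each interval $[2^{-j-1},2^{-j}]$, and put $A$ at 0. L1 and L2 follow as for C1. At time 0, L3 holds because $A$ is launching. At later times only finitely many copies remain.

**C3.** For each $D\in X$, take a segment from a neutral member through $D$ to a launching member, with all types containing $\Gamma$. Place these segments on the closures of the gaps of the Cantor set, cycling through $X$ with the generation of the gap. Put $B$ at 1 and $A$ at all remaining points.

By L1 inside the gaps, all types used are mutually $\Gamma$-coherent. If $s<t$ do not lie in one closed gap, then $[s,t]$ contains gaps of all large generations, so the intersection over $[s,t]$ is $\Gamma$. This gives L1.

Every point of the Cantor set carries a neutral type, which gives L2. From a point of a closed gap, some run gets done or reaches the right end of the gap. That end carries a launching type, as does every point other than 1 outside the closed gaps. From a launching type, some run gets done or reaches a $\Gamma$-node and drifts to 1. This gives L3. ∎

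### Proof of Lemma 6

Write $\tau=\tau_c$. Call a path $w$ on a nondegenerate compact interval *fitting* if it is smooth, all its derivatives of positive order vanish at both ends, and $w(t)\in\tau(\sigma(t)^\circ)$ throughout. It suffices to prove the following for every $J=[a,b]$, and then to concatenate over unit intervals and extend constantly to the left.

> **Claim.** For all $y\in\sigma(a)^\circ$ and $y'\in\sigma(b)^\circ$ there is a fitting path from $\tau(y)$ to $\tau(y')$. Suppose moreover that $z\ne\infty$ lies in every closed simplex $\sigma(t)$, $t\in J$. Then for all $r$ and $\varepsilon>0$, and all $y,y'$ sufficiently close to $z$, the path can be chosen with $\|w-\tau(z)\|_{C^r}<\varepsilon$.

The claim is preserved by concatenation: choose the value at the junction close to $z$.

*Constant $\sigma$.* The straight segment from $y$ to $y'$ lies in the open simplex. Let $\delta$ be the diameter of its image under $\tau$. If $\delta=0$, use a constant path. Otherwise subtract $\tau(y)$ from the image curve and divide by $\delta$. The resulting curves $\gamma$ form a semialgebraic family, to which the Yomdin–Gromov lemma applies.

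The images of the $\psi_i$ are closed intervals covering $[0,1]$, so a chain of at most $N$ of them leads from 0 to 1. Traverse each link by
$$\gamma\circ\psi_i\big(a_i+(b_i-a_i)\,\omega(s)\big),\qquad\omega(s)=\frac{e^{-1/s}}{e^{-1/s}+e^{-1/(1-s)}},$$
with $a_i,b_i\in[0,1]$ chosen so that consecutive links meet.

The map $\gamma\circ\psi_i$ has convergent Puiseux expansions at 0 and 1. All roots of $\omega$ are smooth and flat at 0, and all roots of $1-\omega$ are smooth and flat at 1. So each link is smooth and flat at both ends. Its derivatives up to order $r$ are bounded independently of $y,y'$.

Scaling back gives a fitting path within $C\delta$ of $\tau(y)$ in the $C^r$ norm, with $C$ independent of $y,y'$. Continuity of $\tau$ at $z$ gives $\delta\to0$ as $y,y'\to z$.

*General $\sigma$.* Use downward induction on the least dimension $k$ of a simplex occurring on $J$. By openness, $\sigma(t)$ is a face of $\sigma(t')$ for all $t'$ near $t$. By Cousin's covering lemma, $J$ splits into finitely many intervals, each having an endpoint whose simplex is a face of all the others on that interval. By concatenation, symmetry and the induction hypothesis, assume that $\sigma(a)$ is such a face for all of $J$ and has dimension $k$.

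The set $F=\{t\in J:\sigma(t)=\sigma(a)\}$ is closed, and all dimensions outside $F$ exceed $k$. The case $F=J$ was treated above. Otherwise subdivide $J\setminus F$ into compact intervals $J_0,J_1,\dots$, locally finitely in $J\setminus F$. If $b\notin F$, let $J_0$ end at $b$.

Give everything to the left of $J_0$ the *target* $y$, and everything to its right the target $y'$. Every target used lies in $\sigma(a)^\circ$. On $F$, let $w$ be the image of the target under $\tau$.

For $j\ge1$, apply the induction hypothesis to $J_j$ with its target in the role of $z$. If the endpoint values are close enough to the target, there is a fitting path with
$$\|w-\tau(\text{target})\|_{C^{r+j}(J_j)}<\min\big(\varepsilon/2,\ 2^{-j}\operatorname{dist}(J_j,F)\big).$$
Each endpoint belongs to at most two intervals, so all these closeness conditions can be met. On $J_0$, take a fitting path between the chosen endpoint values.

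As $t\notin F$ approaches $t_0\in F$, the index of its interval tends to infinity. Hence $w-w(t_0)$ and each of its derivatives are $o(|t-t_0|)$ there. By induction on the order of the derivative, $w$ is smooth and flat at $t_0$.

If $y,y'$ are close to $z$, the endpoint values of $J_0$ can be chosen close to $z$ too. The induction hypothesis then gives the required bound on $J_0$, and the displayed estimate gives it elsewhere. ∎

### Proof of Lemma 7

Call a smooth $h$ *admissible* if $h'$ has compact support and, for all $t\ge0$,
$$\operatorname{sgn}h(t)\in\{0,\mu(t)\},\qquad\operatorname{sgn}h'(t)\in\{0,\rho(t)\}.$$

A positive constant given at a point $s$ of a component of $\{\mu=1\}$ can be continued admissibly to the right. If the component is unbounded, keep it constant. Otherwise condition 1 and openness give an interval after $s$, inside the component, on which $\rho=-1$. Descend to zero there and stay zero. The same works to the left, where the function stays constant if the component contains 0. Negative constants are symmetric.

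It follows that each $t$ has an admissible $h$ with exactly the required two signs at $t$:

- If $\mu(t)=\rho(t)=0$, take $h=0$.
- If $\mu(t)\ne0$, take a function of that sign near $t$. Let it be constant if $\rho(t)=0$, and a small monotone step with derivative of sign $\rho(t)$ at $t$ otherwise. Continue it on both sides as above.
- If $\mu(t)=0$ and $\rho(t)=1$, then $\mu$ is nondecreasing near $t$ by condition 1. By condition 2, it is $-1$ just before $t$ and $1$ just after. Take a step rising through zero at $t$ with positive derivative, and continue it as above. For $t=0$ only the right side matters. The case $\rho(t)=-1$ is symmetric.

Nonzero signs persist on neighbourhoods. So countably many admissible $h_j$ witness all nonzero values of $\mu$ and $\rho$. Take $G=\sum_j\varepsilon_jh_j$, with positive weights small enough for uniform convergence of every derivative. Admissibility excludes cancellation. ∎

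### Proof of Lemma 8

*Tracks.* A *track* is a line on $[0,\infty)$ on which every pair has a run that gets done. It may be preceded by one extra position, carrying a non-flow type with companion $\lambda(0)$.

Every segment extends to a track. Indeed, for a configuration $(B,q)$ with $B$ a flow type, viability gives a path to a final node. Up to its first done configuration, Lemma 5 realizes this path on a segment. As in case C1 of that lemma, these segments combine into one on which all initial pairs get done. Append such segments forever, each of length 1. By L3, every pair gets done in its own segment or in the next.

For each configuration, fix a path to a final node and cut it at its jumps. Each piece can be followed from the start of some track. Take these finitely many tracks, together with one whose first type contains $\phi_0$.

*Signs along a track.* For a certificate $g$, let $\mu,\rho$ be the signs of $g,\dot g$ recorded by the types. Condition 1 of Lemma 7 holds. For instance, suppose $\mu(s)>\mu(t)$ and $\rho\ge0$ on $[s,t]$. Definition 2 and L1 then put into $\lambda(s)$ a diamond that a DI instance in $\lambda(s)$ forbids.

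Let $I$ be a component of $\{\mu=0,\rho=1\}$. The zero set of $\mu$ is closed, so (1) and L1 show that $I$ contains its infimum. For $t\in I$, Up and a run that gets done give $t'>t$ with $\rho=1$ on $[t,t']$ and $\mu(t')=1$. Hence $I$ is bounded and contains its supremum. The same holds for $\rho=-1$.

By L1, the type is constant on each such component. So these compact intervals, taken over all certificates, are pairwise equal or disjoint. Collapse each to a point. The quotient order is dense, separable and Dedekind complete, with a first and no last point. It is therefore isomorphic to $[0,\infty)$. The collapse preserves L1, L2 and runs, and it establishes condition 2 of Lemma 7.

*The interpretation.* Fix $c\in\Pi$ and let $f=(1,0,\dots,0)$. Represent time $t$ of track $j$ by the state with $x=(t,j,0,\dots,0)$ and $x'=f(x)$. Represent its extra position by the same $x$ as time 0 and by $x'=(0,1,0,\dots,0)$. All other variables are zero.

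By L2, each $O_v$ holds on an open set of times. So Lemma 6 gives a path $w_j$ through the simplices $\sigma_{\lambda(t)}$. For each certificate, Lemma 7 gives a function $G_j$. Let $\zeta$ be a smooth function supported in $(-\frac12,\frac12)$ and equal to 1 near 0. Interpret
$$u(x)=\sum_j\zeta(x_2-j)\,w_j(x_1),$$
$$g(x)=\sum_j\zeta(x_2-j)\Big(G_j(x_1)\exp\Big(\int_0^{x_1}k_g(c,w_j(s))\,ds\Big)+b_j\cdot(x_2-j)\Big).$$
Along track $j$, the terms $g,\dot g$ have the signs of $G_j,G_j'$. At the extra position, $(g)'$ has value $b_j$. Choose $b_j$ to give $\dot g$ its prescribed sign there. The polynomials of $\phi_0$ have their prescribed signs by Lemma 3.

Interpret $p$ and $P$ according to the types. Let $a$ lead from a position of type $A$ to the start of every track whose first type $B$ satisfies $A\xrightarrow{a}B$. The set of positions is closed under all programs.

*Truth.* A subformula of $\phi_0$ is true at a position iff it belongs to the type there. This is proved by induction, and only the case $\langle\alpha\rangle\psi$ needs an argument. The induction hypothesis covers $\psi$ and the tests and domains of $\alpha$.

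If the formula is true, follow a witnessing path of the control graph backwards. Membership of the node label propagates backwards by Definition 2, L1, agreement of companions and the definition of $\xrightarrow{a}$.

Conversely, suppose the formula belongs to the type. At an extra position, viability gives local steps to a done configuration, a $d$-node or a flow node. In the last two cases pass to time 0. On the line, some run gets done. If the node reached is an $a$-node, continue with the fixed path of that configuration, whose pieces are realized on the chosen tracks. Thus the final node is reached.

These moves form an execution of $\alpha$. In particular, the moves made at a flow node, ending with its local step, form one evolution within its domain. So $\langle\alpha\rangle\psi$ is true. ∎

### Proof of Lemma 9

Use induction on $|X|$. Put $\Gamma=\bigcap X$ and write $\Rightarrow$ for $\Rightarrow_\Gamma$. Neutrality and launching refer to $\Gamma$. Implications between formulas below are provable under $o$. By the induction hypothesis and C0, $\to_{X'}$ is contained in $\Rightarrow$ for every $X'\subsetneq X$.

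Every edge $D\to_XD'$ is $\Gamma$-coherent. The condition on flow nodes follows from Tr. The condition on crossings follows from Min with $P\equiv D'$.

**Step 1: leaving a closed set.** *Let $Z\subseteq X$ be closed under $\Rightarrow$ within $X$, and let $E\equiv Z\wedge\langle X\rangle\neg Z$ be consistent. Then $Z$ contains a launching type, and $\to_X$ is strongly connected.*

Note that $Z\ne X$. Call a Boolean combination $Q$ of formulas in $\Phi$ *proper* if it is false in some member of $X$.

For proper $Q$, $E\to[Q]Z$ is provable. Otherwise Un makes $Z\wedge\langle X\wedge Q\rangle\neg Z$ consistent, and the induction hypothesis gives a connection leaving $Z$.

Also $E\to[Z]E$. Indeed, apply Un to $\langle X\rangle\neg Z$ and $\langle Z\rangle\neg\langle X\rangle\neg Z$. One alternative of the result is contradictory, and the other violates DW.

Choose a minimal $Y\subseteq Z$ such that $H\equiv E\wedge[Z]Y$ is consistent. Then $H\to Y$ by DX, and $H\to[Z]H$ by Tr. Lemma 2(a) and minimality give
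$$H\to[Q]H\quad\text{for proper }Q,\tag{2}$$
$$H\to\langle Y\rangle D\quad\text{for }D\in Y.\tag{3}$$
Since $Y$ is proper, $H\wedge D$ is consistent for each $D\in Y$, and $D\to_YD'$ for all $D,D'\in Y$. By the induction hypothesis, $Y$ is a cycle. Put $\Delta=\bigcap Y$.

Next, every configuration $(A_0,q_0)$ with $A_0\in Y$ reaches a done configuration or a $\Gamma$-node by the steps listed in C1. Suppose not. Let $\mathcal G$ be the set of configurations that it reaches, and put
$$J_q\;\equiv\;\chi_q\to\Big(H\wedge\bigvee\{D:(D,q)\in\mathcal G\}\Big).$$
For the final node, $J_q$ is equivalent to $\neg\chi_q$. Suppose $J_q\wedge\langle\beta\rangle\neg J_r$ is consistent for some edge. This formula implies $\chi_q$, so $H\wedge D\wedge\langle\beta\rangle\neg J_r$ is consistent for some $(D,q)\in\mathcal G$. By assumption, $q$ is neither an $a$-node nor a $\Gamma$-node.

- For a test edge or a $d$-edge, $H\wedge D\wedge\neg J_r$ is consistent, and a local step puts $(D,r)$ into $\mathcal G$. This contradicts the definition of $J_r$.
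- For a flow node, $\chi_q$ is proper. By Lemma 2(c) and (2), the formula $D\wedge\langle\chi_q\wedge Y\rangle(H\wedge D'\wedge\neg J_r)$ is consistent for some $D'\in Y$. The induction hypothesis gives $D\Rightarrow_{\Delta\cup\{\chi_q\}}D'$. So $(D',q)$ and $(D',r)$ lie in $\mathcal G$, which again contradicts the definition of $J_r$.

Lemma 4 now refutes $H\wedge A_0$, which is consistent. This proves the assertion about configurations. There are two cases.

*Case 1: $Y=\{C\}$ with $C$ neutral.* By the assertion just proved, $C$ is launching. Let $D\in X$ and $D'\in X\setminus\{C\}$.

The formula $H$ implies $\langle X\rangle D'$. Otherwise Lemma 2(a) would give $\langle\neg D'\rangle\neg Z$, contrary to (2). By (2) again, $H$ implies $[\neg D]C$ and hence $\neg\langle\neg D\rangle D'$. So Sp gives $H\to\langle X\rangle(D\wedge\langle X\rangle D')$. Therefore $D\to_XD'$.

If some $D'\ne C$ has $D'\to_XC$, then $\to_X$ is strongly connected, as required. Otherwise every $D\in X\setminus\{C\}$ implies $[X]\neg C$. Then $D\to_{X\setminus\{C\}}D'$ for all $D,D'\ne C$, so $X\setminus\{C\}$ is a cycle by the induction hypothesis. Rule C2 connects $C$ to all its members. This gives $Z=X$, a contradiction.

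*Case 2: otherwise.* Then $H$ implies *NoLast* for $Q\equiv Y$. If $|Y|\ge2$, take a member of $Y$ for $P$ and use (2) and (3). If $Y=\{C\}$, take a strict sign $\theta>0$ in $C\setminus\Gamma$ and use (2). The formula $H$ also implies $Y\wedge\langle\top\rangle\neg Y$.

Extend $H$ to a maximal consistent set $\Omega$, and put
$$\mathcal U=\{R:\langle Y\vee R\rangle\neg Y\in\Omega\}.$$
This set is upward closed, and it is closed under conjunction by Un. It contains $X$ but not $Y$. By FE with $\eta=0$, it contains $R$ or $\neg R$ for every $R$. So it contains a type $B_0\in X\setminus Y$. By (2), $Y\vee B_0$ is not proper. Thus $X=Y\cup\{B_0\}$, $B_0\notin Z$ and $\Gamma=\Delta\cap B_0$.

The type $B_0$ is neutral. Indeed, a strict sign $\eta>0$ in $B_0\setminus\Gamma$ would fail in some member of $Y$. Then (2) and (3) give $H\to[Y]\langle Y\rangle\,\eta\le0$. So FE puts $\eta\le0$ into $\mathcal U$, which is incompatible with $B_0\in\mathcal U$.

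The type $A_0$ of $\Omega$ lies in $Y$ and satisfies $A_0\to_XB_0$. All premises of C1 now hold, so $A_0\Rightarrow B_0$. This contradicts closure of $Z$. So Case 2 cannot occur, and Step 1 is proved.

**Step 2: entering from a neutral type.** *Suppose $\to_X$ is strongly connected and $X$ contains a launching type $C$. Then every $D\in X$ has a neutral $M\in X$ with $M\Rightarrow D$.*

Let $N$ be the set of neutral members of $X$, and put $X'=X\setminus N$. Let $\theta$ be the sum of the squares of those quantities $e$ for which neither $e>0$ nor $-e>0$ lies in $\Gamma$. Real arithmetic proves $X\to(\theta=0\leftrightarrow N)$.

Suppose some types are not reached from $N$. They lie in $X'$. Since $X'\ne X$, the induction hypothesis shows that they are closed under $\to_{X'}$-predecessors. Choose a minimal nonempty set $Y$ of them that is closed under such predecessors. Then $Y$ is strongly connected under $\to_{X'}$, and
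$$\langle X'\rangle Y\to Y.\tag{4}$$
By Lemma 2(c) and (4), its edges are $\to_Y$-edges. So $Y$ is a cycle by the induction hypothesis.

Some $\to_X$-edge enters $Y$ from outside. Apply Sp to it with $R\equiv X'$. By (4), $N\wedge\langle X\rangle Y$ is consistent.

For $Y\subseteq Q\subseteq X$, the formula $\langle Q\wedge\theta\ne0\rangle Y$ is equivalent to $Y$, by DX and (4). So in LZ with $P\equiv Y$, the formula $K(S)$ becomes $S\wedge\langle S\vee Y\rangle Y$. Taking $Q\equiv X$ and $R\equiv\top$ shows that $K(N)$ is consistent.

Choose a minimal $N'\subseteq N$ with $K(N')$ consistent, and let $M\in N'$. Apply LZ with $Q\equiv N'\vee Y$ and $R\equiv M$. Then $K(M)$ or $K(N'\setminus\{M\})$ is consistent, so $N'=\{M\}$. Thus $M\to_{Y\cup\{M\}}D$ for some $D\in Y$.

If $Y\cup\{M\}\ne X$, the induction hypothesis gives $M\Rightarrow D$. Otherwise $M=C$, and C2 gives $M\Rightarrow D$. Both contradict the choice of $Y$.

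**Step 3: conclusion.** For $D\in X$, let $Z_D=\{D'\in X:D\Rightarrow D'\}$. Suppose $A\to_XB$ but $B\notin Z_A$. By Step 1, $\to_X$ is strongly connected and $X$ contains a launching type.

Every $Z_D$ then contains a launching type. This is clear if $Z_D=X$. Otherwise some $\to_X$-edge leaves $Z_D$, and Step 1 applies. By Step 2, every member of $X$ is reached from a neutral member. Strong connectivity makes all pairs in $X$ coherent.

So C3 applies. It gives $A\Rightarrow L\Rightarrow M\Rightarrow B$ for a launching $L$ and a neutral $M$, contrary to $B\notin Z_A$. ∎

### Proof of Lemma 10

Let $A$ be a consistent non-flow type. By d1, $A\wedge\langle d\rangle B$ is consistent for some consistent type $B$. Every such $B$ is a companion of $A$. Indeed, $o\in B$ by d2. Each formula $\psi$ on which agreement is required satisfies $\vdash\psi\leftrightarrow\langle d\rangle\psi$, by V and d1–d4. Axiom d1 then gives the agreement.

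Suppose the set $\mathcal G$ of configurations reachable from $(A_0,q_0)$ contains no final node. Put
$$J_q\;\equiv\;\chi_q\to\bigvee\{A:(A,q)\in\mathcal G\}.$$
Suppose $J_q\wedge\langle\beta\rangle\neg J_r$ is consistent for some edge. Then $A\wedge\langle\beta\rangle B$ is consistent for some $(A,q)\in\mathcal G$ and some configuration $(B,r)\notin\mathcal G$. But in each case $(B,r)$ is reachable from $(A,q)$:

- For a test, $A=B$ and there is a local step.
- For a program constant $a$, $A\xrightarrow{a}B$ and there is a jump.
- For $d$, either $A=B$ is a flow type or $B$ is a companion of $A$. A local step at $B$ follows.
- For $\{Q\}$, if $A$ is not a flow type, d4 gives a companion $A'$ with $A'\wedge\langle Q\rangle B$ consistent. So assume $A$ is a flow type. By Lemma 2(c), $A\to_XB$ for the set $X$ of consistent flow types containing $\chi_q$. Lemma 9 gives $A\Rightarrow_{\{\chi_q\}}B$, and a local step at $B$ follows.

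So Lemma 4 applies and refutes $A_0$, a contradiction. ∎
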